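# Beyond Semilinear Dynamic Programming: Power Convexity, the Minimum Principle, and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-cost optimal control of discrete-time positive systems assembled, through arbitrary nonnegative interconnections, from independently controlled copies of finitely many actuators. An actuator is any compact convex set of nonnegative matrices. We prove that three properties of such a library of actuators are equivalent: the minimum principle is sufficient along positive trajectories of every system; every stabilizable system is stabilized by a constant control; and the input-output relations of all the actuators are closed under one power mean, of some order $\theta\in[-\infty,1]$. The orders $1$, $0$, and $-\infty$ cover semilinear dynamic programming, geometric programming, and independent row switching, and a continuum of further classes lies between them. If $\theta$ is rational or $-\infty$ and the actuators are semialgebraic over the rationals, the finite horizon optimal cost and the optimal decay rate can be computed to any accuracy in polynomial time. If no $\theta$ exists, stabilizability is NP-hard, even with a fixed gap.

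## 1. Introduction

Suppose that at each stage a controller selects the nonnegative matrix of a linear system, with the aim of minimizing a linear cost. Such problems arise in routing, drug scheduling, and epidemic control, and in general they are intractable [TsB97]. Three favorable cases are well known. In the semilinear dynamic programming (DP) problems of Li and Bertsekas [LiB25], typified by independent selection of the columns, the optimal cost function is linear. When the rows are selected independently, a greedy policy is optimal. When the entries are log-convex functions of the control, the problem is convex in logarithmic variables, as in geometric programming.

Li and Bertsekas point out that their framework stops short of general switched systems [LiB25, Example 2.2]. This raises the question of how far favorable structure extends once a linear cost function is no longer required. We answer it by fixing the control devices, called *actuators*, and allowing any number of copies to be interconnected arbitrarily. Our results are as follows.

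* **(a)** The three known cases belong to one family, indexed by an exponent $\theta\in[-\infty,1]$. Each member has a class of cost functions that is closed under value iteration (VI). The minimum principle is sufficient along positive trajectories, and a constant control attains the optimal decay rate (Section 3). Polynomial algorithms exist under computability assumptions on $\theta$ and the actuators (Section 4).
* **(b)** There are no other cases. If the actuators have no common exponent, one interconnection has nonoptimal extremals, and another can be stabilized with period two but not by a constant control (Sections 5 and 6).
* **(c)** Without a common exponent, it is NP-hard to decide stabilizability or to approximate the finite horizon optimal cost within any constant factor (Section 6).

Parts (b) and (c) require no smoothness, strict positivity, or parametric form of the actuators. The following example shows the kind of threshold that results.

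**Example 1.1 (Routing and Treatment).** A *splitter* shares a load $x$ between two routes and produces the outputs $u^\sigma x$ and $(1-u)^\sigma x$, where $u\in[0,1]$ and $\sigma\ge1$. A *treatment unit* shares a budget between two streams and produces
$$u^{-\tau}x_1+(1-u)^{-\tau}x_2,\qquad u\in[1/4,3/4],$$
where $\tau>0$. Networks of splitters alone are semilinear. Networks that contain both devices are covered by none of the three known classes.

We will see that all such networks are convex in the variables $x_i^{1/(1+\tau)}$ if $\sigma\ge1+\tau$, whereas their stabilizability is NP-hard if $\sigma<1+\tau$. Thus for $\tau=1$, the optimal decay rate is computable in polynomial time when $\sigma=2$, and is NP-hard to approximate when $\sigma=1.99$.

Regarding earlier work, the case $\theta=1$ is treated in [Ran22], [LiR24], [BBC23], [PaR24], and [LiB25]. Families with independent rows or columns are studied in [BlN09], [NeP13], and [Koz15]. The case $\theta=0$ originates with Kingman [Kin61]; see [CMC14], [DCJ16], and [OKL19] for control applications. The relation between stabilizability and the existence of a stable convex combination is discussed in [BCV15]. Convexity with respect to power means is classical [Avr72], and power substitutions have been used for norms of nonnegative matrices [BhV11].

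Our main contribution is the converse. The closest necessity result that we know is due to Grand-Clément, Si, and Wang [GSW24], who characterize the robust Markov decision models that are solvable by a finite-dimensional Bellman equation. That requirement is the analog of our endpoint $\theta=1$. The idea of classifying a fixed library by a closure operation comes from constraint satisfaction; see [ThZ16]. Our Prop. 6 is related in spirit to the comparison of distributions under added independent noise in [MPST24].

Section 2 gives the model and the main result. Sections 3 and 4 develop the consequences of a common exponent, and Sections 5 and 6 prove the converse. The classical results that we use are listed in Appendix A.

### Notation

Vectors are columns, and a prime indicates transposition. Inequalities, the product $x\circ y$, the quotient $x/y$, and scalar functions of vectors are componentwise. We write $e$ for a vector of ones, $\mathbf 1$ for a matrix of ones, and $\rho$ for the spectral radius. For real $\theta\le1$ and $s>0$, let
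$$\Phi_\theta(s)=\frac{s^\theta-1}{\theta}\quad(\theta\ne0),\qquad \Phi_0(s)=\log s,$$
so that $\Phi_\theta(s)\le s-1$.

The power mean of a positive random variable $Z$ with finitely many values is $M_\theta(Z)=\Phi_\theta^{-1}(E\{\Phi_\theta(Z)\})$, with $M_{-\infty}(Z)=\min Z$. It is continuous in $\theta\in[-\infty,1]$, and strictly increasing in $\theta$ unless $Z$ is constant. We write $M_\theta(h;p)$ when $Z$ equals $h_i$ with probability $p_i$.

The componentwise mean of two vectors with equal weights is denoted by $m_\theta(v,w)$, and is extended to nonnegative vectors by continuity. It is monotone, concave, and positively homogeneous. Hence
$$B\,m_\theta(v,w)\le m_\theta(Bv,Bw)\qquad\text{for every matrix }B\ge0.\tag{1}$$

## 2. Positive Bilinear Problems and Power Convexity

An *actuator* is a nonempty compact convex set $\mathcal K$ of nonnegative matrices of one size. A *library* $\mathcal L$ is a finite collection of actuators. A *layer* over $\mathcal L$ is a set of the form
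$$\mathcal A=\Big\{A+\sum_aF_aK_aB_a\ \Big|\ K_a\in\mathcal K_a\Big\}.\tag{2}$$
Here the sum is finite, $A,F_a,B_a$ are arbitrary nonnegative matrices, and $\mathcal K_a\in\mathcal L$, with repetitions allowed. A square layer defines a *system*
$$x_{k+1}=A_kx_k,\qquad A_k\in\mathcal A,\qquad x_0\ge0.$$
Given $q>0$, we define
$$J_N(x_0)=\min\sum_{k=0}^Nq'x_k,\qquad J^*(x_0)=\inf\sum_{k=0}^\infty q'x_k,\qquad \rho^*=\inf\rho(A_{N-1}\cdots A_0)^{1/N}.$$
The last infimum, taken over all finite products, is the optimal decay rate.

The system is *stabilizable* if $\rho^*<1$. This is equivalent to finiteness of $J^*$: a stable product can be repeated periodically, and $J^*(e)<\infty$ yields a product $P$ with $Pe\le e/2$.

A discount factor can be absorbed into $\mathcal A$, and control costs $r_a'K_aB_ax$ with $r_a\geq0$ can be represented by additional states. The $N$-stage cost is affine in each control separately, so passing from a compact set of controls to its convex hull leaves $J_N$ unchanged. A constant control may thus be a convex combination of the original ones.

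A sequence $A_0,\dots,A_{N-1}$ is an *extremal* if it satisfies the minimum principle
$$A_k\in\arg\min_{\tilde A\in\mathcal A}c_{k+1}'\tilde Ax_k,\qquad c_k=q+A_k'c_{k+1},\qquad c_N=q.\tag{3}$$
Equivalently, its cost cannot be lowered by changing one stage. We call the extremal *positive* if $x_0,\dots,x_N>0$.

With an actuator $\mathcal K$ we associate
$$R(\mathcal K)=\{(x,y)\mid x\ge0,\ y\ge Kx\text{ for some }K\in\mathcal K\},\qquad \phi(c,x)=\min_{K\in\mathcal K}c'Kx.$$
The set $R(\mathcal K)$ is a closed cone in which positive pairs are dense. The function $\phi$ is locally Lipschitz, and is concave and positively homogeneous in each argument. By separation, for $x\ge0$,
$$(x,y)\in R(\mathcal K)\iff c'y\ge\phi(c,x)\ \text{ for all }c>0.\tag{4}$$

**Definition.** For $\theta\in[-\infty,1]$, an actuator $\mathcal K$ is *$\theta$-convex* if $R(\mathcal K)$ is closed under $m_\theta$. A library is *power convex* if all its actuators are $\theta$-convex for one common $\theta$.

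For finite $\theta$, this says that $\Phi_\theta$ maps the positive part of $R(\mathcal K)$ onto a convex set. The condition can be verified before convexifying a compact set of controls. Indeed, since $m_\theta\le m_1$, it implies that the sections $\{y\mid(x,y)\in R\}$ are convex, so convexification does not change $R$.

**Example 2.1 (Semilinear Problems, $\theta=1$).** If $R(\mathcal K)$ is convex, then $\phi(c,\cdot)$ is convex as well as concave for each $c\geq0$, and hence linear. The converse follows from Eq. (4). Thus $1$-convexity is the closure of the nonnegative linear functions under VI, which is the principal assumption of [LiB25]. Every actuator with a single column has this property.

**Example 2.2 (Row Switching, $\theta=-\infty$).** If $R(\mathcal K)$ is closed under minima, a minimizer of $c'y$ over $\mathcal Kx$, with $c>0$, must be the least element of $\mathcal Kx$. Conversely, if this least element exists for every $x\geq0$, it is monotone in $x$, and $R(\mathcal K)$ is closed under minima.

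By Eq. (4), the least element exists exactly when $\phi(\cdot,x)$ is linear. Hence $\mathcal K$ is $(-\infty)$-convex if and only if its transpose is $1$-convex.

**Example 2.3 (Geometric Programming, $\theta=0$).** Let each entry of $K(u)$ be zero or a continuous log-convex function on a compact convex set. The Cauchy–Schwarz inequality gives
$$K\big((u+\tilde u)/2\big)\,m_0(x,\tilde x)\le m_0\big(K(u)x,K(\tilde u)\tilde x\big),$$
so the corresponding actuator is $0$-convex.

**Example 2.4 (Routing and Treatment, Continued).** The relation of the splitter is $y_1^{1/\sigma}+y_2^{1/\sigma}\ge x^{1/\sigma}$. For $\theta\ge1/\sigma$, put $w=y^\theta$, $z=x^\theta$, and $\nu=1/(\sigma\theta)\le1$. The relation becomes $(w_1^\nu+w_2^\nu)^{1/\nu}\ge z$, which defines a convex set.

For the treatment unit, take $\theta=1/(1+\tau)$, use the same substitution, and put $v=uw$. We obtain the jointly convex constraints
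$$w\ge\frac{z_1^{1+\tau}}{v^\tau}+\frac{z_2^{1+\tau}}{(w-v)^\tau},\qquad \frac w4\le v\le\frac{3w}4.$$

Conversely, suppose that both devices are $\theta$-convex, and let $u=1/4$. Average the splitter pair $x=1$, $y=(u^\sigma,(1-u)^\sigma)$ with its mirror image. This gives $m_\theta(u^\sigma,(1-u)^\sigma)\ge2^{-\sigma}$, so $\theta\ge1/\sigma$. Doing the same with the treatment pair $x=(u^{1+\tau},(1-u)^{1+\tau})$, $y=1$ gives $m_\theta(x_1,x_2)\le2^{-1-\tau}$, so $\theta\le1/(1+\tau)$.

The library is therefore power convex if and only if $\sigma\ge1+\tau$. The case of equality shows that every $\theta\in(0,1)$ is the only exponent of some library.

We can now state our main result. In its computational parts the library is fixed, and the input consists of rational data $A,F_a,B_a,q,x_0$, the actuator types, and $N$ in unary.

**Proposition 1 (Dichotomy).** *For a library $\mathcal L$, the following are equivalent:*

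* *(i) $\mathcal L$ is power convex.*
* *(ii) For every system over $\mathcal L$, every $q>0$, and every $N$, all positive extremals are optimal.*
* *(iii) Every stabilizable system over $\mathcal L$ contains a matrix with spectral radius less than $1$.*

*Furthermore:*

* *(a) Suppose that (i) holds with $\theta$ rational or $-\infty$, and that the actuators are semialgebraic over $\mathbb Q$. Then $J_N(x_0)$ and $\rho^*$ can be computed within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. The same holds for irrational $\theta$, given an oracle for its digits.*
* *(b) If (i) fails, there is $\eta>0$ such that it is NP-hard to distinguish systems that contain a matrix with spectral radius at most $1-\eta$ from systems with $\rho^*\ge1+\eta$. It is also NP-hard to approximate $J_N(x_0)$ within any constant factor.*

Proposition 1 is the combination of Props. 4, 5, 7, and 9 below.

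## 3. Bellman's Equation and the Minimum Principle

In this section and the next, all the actuators are $\theta$-convex. Let $\widehat{\mathcal J}_\theta$ be the set of nonnegative, concave, positively homogeneous real-valued functions on the nonnegative orthant that satisfy
$$J\big(m_\theta(x,\tilde x)\big)\le m_\theta\big(J(x),J(\tilde x)\big).$$
These functions are superadditive, and hence monotone. For $\theta=1$ they are the nonnegative linear functions.

**Proposition 2.**

*(a) Every layer is $\theta$-convex.*

*(b) Let $\theta$ be finite, $J\in\widehat{\mathcal J}_\theta$, $x>0$, and $J(x)>0$. Then $J$ is differentiable at $x$, and with $r=x\circ\nabla J(x)/J(x)$,*
$$M_\theta(\tilde x/x;r)\le J(\tilde x)/J(x)\le M_1(\tilde x/x;r)\qquad\text{for all }\tilde x>0.$$

*(c) Let $\theta$ be finite and let $\mathcal K$ be $\theta$-convex. Suppose that $c,x>0$, that $K$ attains $\phi(c,x)$, and that $y=Kx>0$. Then every positive pair $(\tilde x,\tilde y)\in R(\mathcal K)$ satisfies*
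$$(c\circ y)'\Phi_\theta(\tilde y/y)\ge\big((K'c)\circ x\big)'\Phi_\theta(\tilde x/x).\tag{5}$$

**Proof.** (a) Consider inputs $x,\tilde x$ with controls $K_a,\tilde K_a$. There are $\hat K_a\in\mathcal K_a$ such that
$$\hat K_aB_a\,m_\theta(x,\tilde x)\le\hat K_a\,m_\theta(B_ax,B_a\tilde x)\le m_\theta(K_aB_ax,\tilde K_aB_a\tilde x).$$
Now apply Eq. (1) to the block row matrix $[A\ F_1\ F_2\ \cdots]$.

(b) The function $J$ is positive and continuous on the open orthant. Therefore
$$f(z)=\Phi_\theta\Big(J\big(x\circ\Phi_\theta^{-1}(z)\big)/J(x)\Big)$$
is convex, with $f(0)=0$. Let $c$ be a supergradient of $J$ at $x$. By homogeneity, $J(\tilde x)\le c'\tilde x$, with equality at $x$.

Thus $f$ is touched from above at $0$ by a smooth function with gradient $r=x\circ c/J(x)$. Every subgradient of $f$ at $0$ must equal $r$. It follows that $f$ is differentiable at $0$, that $\nabla J(x)=c$, and that $f(z)\ge r'z$. This proves both bounds.

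(c) By Eq. (1), $\phi(c,\cdot)\in\widehat{\mathcal J}_\theta$. By part (b), its gradient at $x$ exists and equals $K'c$. For $t\in[0,1]$, the pair
$$x(t)=x\circ\Phi_\theta^{-1}\big(t\Phi_\theta(\tilde x/x)\big),\qquad y(t)=y\circ\Phi_\theta^{-1}\big(t\Phi_\theta(\tilde y/y)\big)$$
is a weighted $\theta$-mean of $(x,y)$ and $(\tilde x,\tilde y)$, so it lies in $R(\mathcal K)$. Hence $c'y(t)\ge\phi(c,x(t))$, with equality at $t=0$. Taking right derivatives gives Eq. (5). ∎

We next consider the Bellman operator $(TJ)(x)=q'x+\inf_{\tilde A\in\mathcal A}J(\tilde Ax)$.

**Proposition 3.** *The class $\widehat{\mathcal J}_\theta$ is closed under $T$. If the system is stabilizable, then $J^*$ is the unique fixed point of $T$ in this class, and $T^NJ\to J^*$ geometrically for every $J\in\widehat{\mathcal J}_\theta$.*

**Proof.** The operator $T$ preserves concavity and homogeneity. By Prop. 2(a) and the monotonicity of $J$, for any $A_1,A_2\in\mathcal A$ and $x,\tilde x\geq0$ there is $\hat A\in\mathcal A$ with
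$$J\big(\hat Am_\theta(x,\tilde x)\big)\le m_\theta\big(J(A_1x),J(A_2\tilde x)\big).$$
Adding the stage cost, using Eq. (1), and taking infima proves closure.

For convergence we use a standard estimate of relaxed DP; cf. [Ran06]. A stabilizing periodic control gives $J^*(x)\le\gamma q'x$ for some $\gamma>1$. Along an optimal trajectory for $J_N$,
$$J_{N-k-1}(x_{k+1})=J_{N-k}(x_k)-q'x_k\le(1-1/\gamma)J_{N-k}(x_k).$$
Hence $q'x_N\le(1-1/\gamma)^NJ^*(x_0)$. It follows that whenever $0\le J(x)\le s\,q'x$,
$$J_{N-1}\le T^NJ\le J_N+s(1-1/\gamma)^NJ^*.\tag{6}$$
Taking $J=J^*=TJ^*$ shows that $J_N\to J^*$ geometrically, so $J^*\in\widehat{\mathcal J}_\theta$. Every member of the class is monotone and homogeneous, and is thus bounded by some $s\,q'x$. Convergence and uniqueness follow from Eq. (6). ∎

**Proposition 4.** *Every positive extremal is optimal, and $\rho^*=\min_{\tilde A\in\mathcal A}\rho(\tilde A)$.*

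**Proof.** Let $x_k,c_k$ correspond to a positive extremal, and let $\tilde A_k$ be any other controls. Define $\tilde x_0=x_0$ and $\tilde x_{k+1}=\tilde A_k\tilde x_k+\epsilon e$, where $\epsilon>0$. For finite $\theta$, put
$$V_k=(c_k\circ x_k)'\Phi_\theta(\tilde x_k/x_k).$$
Eqs. (3) and (5), together with $\Phi_\theta(s)\le s-1$, give
$$V_0=0,\qquad V_{k+1}\ge V_k-q'(\tilde x_k-x_k),\qquad V_N\le q'(\tilde x_N-x_N).$$
Thus $\sum_{k=0}^Nq'(\tilde x_k-x_k)\ge0$, and we let $\epsilon\to0$. For $\theta=-\infty$, the vector $A_kx_k$ is the least element of $\mathcal Ax_k$ by Example 2.2, so $\tilde x_k\ge x_k$ by induction.

For the second assertion, let $\lambda>0$ satisfy $\rho(A_{N-1}\cdots A_0)<\lambda^N$. The recursion $\lambda x_{k+1}=A_kx_k+e$ has a positive solution with $x_N=x_0$. The $N$ pairs $(x_k,\lambda x_{k+1})$ belong to $R(\mathcal A)$, and their $\theta$-mean has the form $(x,\lambda x)$ with $x>0$. Hence $\tilde Ax\le\lambda x$ for some $\tilde A\in\mathcal A$, so $\rho(\tilde A)\le\lambda$. The minimum is attained by compactness. ∎

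## 4. Computation by Convex Programming

Let $\mathcal C$ be the set of positive vectors $(x,(y^a),y)$ such that
$$(B_ax,y^a)\in R(\mathcal K_a)\ \text{ for all }a,\qquad y\ge Ax+\sum_aF_ay^a.$$
By Eq. (1), it is closed under $m_\theta$. After we append a state that accumulates the stage costs, the $N$-stage cost takes the form $c'x_N$ with $c\ge0$. Its optimal value from an initial state $\xi$ is
$$\inf\big\{t>0\ \big|\ x_0\ge\xi,\quad (x_k,(y_k^a),x_{k+1})\in\mathcal C\ \text{ for }k<N,\quad t\ge c'x_N\big\}.\tag{7}$$
For finite $\theta$, applying $\Phi_\theta$ to every variable turns this into a convex program.

**Proposition 5.** *Assertion (a) of Prop. 1 holds.*

**Proof.** Both $\rho^*$ and the minimum of $c'A_{N-1}\cdots A_0\xi$ can be computed from the transposed system. By Example 2.2, this reduces $\theta=-\infty$ to $\theta=1$, so we assume that $\theta$ is finite.

Restrict all variables in problem (7) to $[2^{-L},2^L]$, where $L$ is a sufficiently large polynomial in the input length and $\log(1/\epsilon)$. Adding $2^{-L}$ successively to the variables of an optimal trajectory shows that the optimal value changes by at most $\epsilon/2$.

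To find an interior point, replace each actuator by a rational matrix that dominates all its members, and satisfy the inequalities successively with slack $1$. A ball of radius $2^{-O(L)}$ about this point is feasible.

By quantifier elimination, each $R(\mathcal K)$ has a fixed description by polynomial inequalities over $\mathbb Q$. Feasibility of a rational point is therefore decidable in polynomial time. On the relevant ranges, $\Phi_\theta$ and its inverse have Lipschitz constants $2^{O(L)}$ and can be evaluated to any precision in polynomial time. Testing a rational approximation to $\Phi_\theta^{-1}(z)$ thus gives a weak membership oracle for the transformed feasible set. Proposition A(d) yields $J_N$.

For $\rho^*$, fix a rational $\lambda\geq\epsilon$, and minimize
$$f_\lambda=\max_i\big[\Phi_\theta(y_i)-\Phi_\theta(\lambda x_i)\big]$$
over the set $\mathcal C$ of the original system, truncated as above. This function is convex in the transformed variables, because $\Phi_\theta(\lambda s)=\lambda^\theta\Phi_\theta(s)+\Phi_\theta(\lambda)$. If $\rho^*>\lambda$, it is positive throughout $\mathcal C$.

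If $\rho^*\le\lambda-\epsilon$, take $\hat A$ with $\rho(\hat A)=\rho^*$, and let $\hat K_a$ be its controls. Put
$$\lambda_1=\lambda-\epsilon/2,\qquad x=(\lambda_1I-\hat A)^{-1}e,\qquad y=\lambda_1x,\qquad y^a=\hat K_aB_ax+2^{-L}e.$$
We have $x\ge e/\lambda_1$ and $|\det(\lambda_1I-\hat A)|\ge(\epsilon/2)^n$, where $n$ is the state dimension. By Cramer's rule, this point lies in the truncated set, and it satisfies $f_\lambda\le-2^{-O(L)}$. The two cases can therefore be distinguished in polynomial time. Bisection on $\lambda$ completes the proof. ∎

By Eq. (6), a horizon $N\geq\gamma\log(\gamma/\epsilon)$ also gives $J^*$ with relative error at most $\epsilon$.

## 5. Necessity of Power Convexity

Without a common exponent, each $\theta$ is ruled out by some actuator at some operating point. The difficulty is that different exponents may be ruled out in different ways, whereas we need a single bad system. The next proposition, proved in Appendix B, combines the separate violations.

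**Proposition 6.** *Let $\beta>1$, and let $(G_a,H_a)$ be finitely many pairs of random variables, each taking finitely many values that are integer powers of $\beta$. Suppose that for every $\theta\in[-\infty,1]$ some $a$ satisfies $M_\theta(H_a)<M_\theta(G_a)$. Then there is a finitely supported probability distribution $\omega$ on the pairs $(a,\ell)$, $\ell\in\mathbb Z$, such that*
$$\sum_{a,\ell}\omega_{a\ell}\Big[E\{\min(\beta^\ell H_a,t)\}-E\{\min(\beta^\ell G_a,t)\}\Big]\le0\qquad\text{for all }t.$$

**Proposition 7.** *Suppose that $\mathcal L$ is not power convex. Then there are a layer $\mathcal D$ whose matrices have no zero row or column, matrices $\bar K,\tilde K\in\mathcal D$ and $\bar W\ge0$, and positive vectors $\bar c,\bar x,\bar y,\bar d$, such that:*

*(a) $\bar K$ minimizes $\bar c'K\bar x$ over $\mathcal D$, with value $1$, and every minimizer satisfies $K\bar x=\bar y$ and $K'\bar c=\bar d$.*

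*(b) $\bar W\bar y=\bar x$ and $\bar W'\bar d=\bar c$.*

*(c) $\rho(\bar W\tilde K)<1$.*

*Consequently, property (ii) of Prop. 1 fails.*

**Proof.** We first make the actuators strictly positive. We then select finitely many violations of Eq. (5), and finally we interconnect scaled copies of them.

*Step 1.* For $\delta>0$, let $\mathcal L_\delta=\{\mathcal K+\delta\mathbf 1\mid\mathcal K\in\mathcal L\}$. Suppose that these libraries have exponents $\theta_\delta$ along a sequence $\delta\to0$. We may assume that $\theta_\delta\to\theta\in[-\infty,1]$. For positive pairs $(x,y),(\tilde x,\tilde y)\in R(\mathcal K)$,
$$m_{\theta_\delta}\big((x,y+\delta\mathbf 1x),(\tilde x,\tilde y+\delta\mathbf 1\tilde x)\big)\in R(\mathcal K+\delta\mathbf 1)\subset R(\mathcal K).$$
Passing to the limit shows that $\mathcal L$ is power convex, a contradiction. Fix $\delta$ such that $\mathcal L_\delta$ is not power convex. Layers over $\mathcal L_\delta$ are also layers over $\mathcal L$.

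*Step 2.* Let $\mathcal K\in\mathcal L_\delta$. Call $(c,x)>0$ *regular* if all $K$ attaining $\phi(c,x)$ have the same $Kx$ and the same $K'c$. Every point of differentiability of $\phi$ is regular, since these two vectors form the gradient there. By Rademacher's theorem, regular points are dense.

With any minimizer $K$ we associate the positive probability vectors
$$p=c\circ Kx/\phi(c,x),\qquad r=(K'c)\circ x/\phi(c,x).$$
A *test* consists of an actuator of $\mathcal L_\delta$, a regular point, a minimizer $K$, and vectors $g,h>0$ with $(g\circ x,h\circ Kx)\in R(\mathcal K)$. We claim that for every $\theta\in[-\infty,1]$ some test satisfies
$$M_\theta(h;p)<M_\theta(g;r).\tag{8}$$

Suppose that this fails for some $\theta$, and fix $\mathcal K\in\mathcal L_\delta$. Approximate any $(c,x)>0$ by regular points and pass to a convergent sequence of minimizers. We obtain a minimizer $K$ at $(c,x)$ such that
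$$M_\theta(\tilde y/Kx;p)\ge M_\theta(\tilde x/x;r)\qquad\text{for all positive }(\tilde x,\tilde y)\in R(\mathcal K).\tag{9}$$
Let $(x,\hat y)$ be the $\theta$-mean of two positive pairs $(x^1,y^1),(x^2,y^2)\in R(\mathcal K)$, and let $c>0$ be arbitrary. For finite $\theta$, apply $\Phi_\theta$ to Eq. (9) for both pairs and average. This gives
$$0\le p'\Phi_\theta(\hat y/Kx)\le c'\hat y/\phi(c,x)-1.$$
For $\theta=-\infty$, Eq. (9) gives $y^1,y^2\ge Kx$, and again $c'\hat y\ge\phi(c,x)$. By Eq. (4), $(x,\hat y)\in R(\mathcal K)$. Thus every actuator of $\mathcal L_\delta$ is $\theta$-convex. This contradiction proves the claim.

Since $[-\infty,1]$ is compact, there are finitely many tests, indexed by $a$, and a scalar $\beta>1$, such that
$$\max_a\frac{M_\theta(g^a;r^a)}{M_\theta(h^a;p^a)}>\beta^3\qquad\text{for all }\theta\in[-\infty,1].$$
Let $H_a$ equal, with probability $p_i^a$, the number $h_i^a$ rounded up to a power of $\beta$. Let $G_a$ equal, with probability $r_j^a$, the number $g_j^a/\beta$ rounded down to a power of $\beta$. These variables satisfy the hypothesis of Prop. 6, which provides a distribution $\omega$.

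*Step 3.* Let $\mathcal D$ be block diagonal, with one independent copy of the actuator of test $a$ for each pair $(a,\ell)$ with $\omega_{a\ell}>0$. Define $\bar K,\bar x,\bar c,g,h$ by giving them, respectively, the blocks
$$K^a,\qquad x^a,\qquad \frac{\omega_{a\ell}\,c^a}{(c^a)'K^ax^a},\qquad \beta^\ell g^a,\qquad \beta^\ell h^a.$$
Put $\bar y=\bar K\bar x$ and $\bar d=\bar K'\bar c$. Regularity gives (a). By the definition of a test, some $\tilde K\in\mathcal D$ satisfies $\tilde K(g\circ\bar x)\le h\circ\bar y$.

Give the output indices $i$ the distribution $\bar p=\bar c\circ\bar y$, and the input indices $j$ the distribution $\bar r=\bar d\circ\bar x$. The $\omega$-mixture $H$ of the variables $\beta^\ell H_a$ is a function of $i$, with $H\ge h_i$. The corresponding mixture $G$ is a function of $j$, with $G\le g_j/\beta$.

By Prop. A(b), these variables have a coupling with $E\{H\mid G\}\le G$. Given their values, draw $i$ and $j$ independently from their respective conditional distributions. We obtain a joint distribution $\bar\pi_{ji}$ with marginals $\bar r,\bar p$ such that
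$$\sum_i\bar\pi_{ji}h_i\le\bar r_jg_j/\beta.$$
Define $\bar W_{ji}=\bar\pi_{ji}/(\bar d_j\bar y_i)$. The marginal conditions give (b). Moreover,
$$\bar W\tilde K(g\circ\bar x)\le\bar W(h\circ\bar y)\le\beta^{-1}(g\circ\bar x),$$
which gives (c).

Finally, consider the system $\bar W\mathcal D$, with $x_0=\bar x$ and $q=\bar d$. The constant control $\bar K$ generates $x_k=\bar x$ and $c_k=(N-k+1)\bar d$. By (a) and (b), it is a positive extremal with cost $N+1$. By (c), the cost of the constant control $\tilde K$ is bounded in $N$. Hence (ii) fails. ∎

## 6. Periodic Stabilization and NP-Hardness

A nonoptimal extremal does not by itself imply hardness. To encode a binary decision we need two distinct *global* optima, and we obtain them from a fixed point argument.

A *circuit* is a product $\mathcal A_L\cdots\mathcal A_1$ of layers with independent controls. Circuits can be placed in series or in parallel, and intermediate signals can be carried to the output by identity blocks. A circuit with a scalar input is a compact set of nonnegative vectors.

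**Proposition 8.** *If $\mathcal L$ is not power convex, there are a circuit $S$ with a scalar input and a vector $C>0$ such that $C'Y$ has at least two minimizers over $Y\in S$.*

**Proof.** Assume that all such minimizers are unique, and take the objects constructed in the proof of Prop. 7. We will let the interconnection depend on the controls, so as to force a global optimum to operate at $(\bar c,\bar x)$.

For $y,d>0$, put
$$p=\frac{\bar c\circ y}{\bar c'y},\qquad r=\frac{d\circ\bar x}{d'\bar x},\qquad t=\min\Big\{\min_i\frac{p_i}{\bar p_i},\ \min_j\frac{r_j}{\bar r_j}\Big\}\le1,$$
and
$$\pi=t\bar\pi+\frac{(r-t\bar r)(p-t\bar p)'}{1-t}.$$
The last term is nonnegative with total mass $1-t$, and we define it as zero when $t=1$. Thus $\pi$ depends continuously on $(y,d)$ and has marginals $r,p$. The nonnegative matrix $W(y,d)$ with entries $\pi_{ji}/(d_jy_i)$ is therefore continuous and satisfies
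$$W(y,d)\,y=\frac{\bar x}{d'\bar x},\qquad W(y,d)'d=\frac{\bar c}{\bar c'y},\qquad W(\bar y,\bar d)=\bar W.\tag{10}$$
By Prop. 7(c), we can fix $N$ such that
$$\bar c'\tilde K(\bar W\tilde K)^{N-1}\bar x<1.\tag{11}$$

For $\mathbf K=(K_1,\dots,K_N)\in\mathcal D^N$, set $W_k=W(K_k\bar x,K_{k+1}'\bar c)$. For $\epsilon>0$, let $\Omega_\epsilon(\mathbf K)$ be the set of $(\hat K_1,\dots,\hat K_N)\in\mathcal D^N$ that minimize
$$\bar c'y_N+\epsilon\sum_{k<N}e'y_k,\qquad\text{where}\quad x_1=\bar x,\quad y_k=\hat K_kx_k,\quad x_{k+1}=W_ky_k.$$
This objective is a strictly positive linear function of the circuit output $(y_1,\dots,y_N)$. By our assumption the optimal $y_k$ are unique, and hence so are the $x_k$. The set $\Omega_\epsilon(\mathbf K)$ is then defined by the linear equations $\hat K_kx_k=y_k$, so it is convex.

The map $\Omega_\epsilon$ also has nonempty values and a closed graph, so Kakutani's theorem gives a fixed point. Let $\mathbf K^*$ be a limit point of these fixed points as $\epsilon\to0$, and let $W_k^*$ be its interconnections. By continuity, $\mathbf K^*$ minimizes
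$$\bar c'\hat K_NW_{N-1}^*\cdots\hat K_2W_1^*\hat K_1\bar x\tag{12}$$
over $\mathcal D^N$.

Hold all the controls but the $k$th at their values in $\mathbf K^*$. By Eq. (10), expression (12) is then a positive multiple of $\bar c'\hat K_k\bar x$. Proposition 7(a) implies that $K_k^*\bar x=\bar y$ and $(K_k^*)'\bar c=\bar d$ for every $k$. Hence every $W_k^*$ equals $\bar W$, and the minimum of (12) is $1$. This contradicts Eq. (11). ∎

**Proposition 9.** *If $\mathcal L$ is not power convex, some system over $\mathcal L$ is stabilized by a control of period two but by no constant control. Moreover, assertion (b) of Prop. 1 holds.*

**Proof.** We construct a layer that rewards disagreement between two outputs of $S$. We apply it first across time and then across the edges of a graph.

*Step 1.* Scale the vector $C$ of Prop. 8 so that $\min_SC'Y=1$, and let $S_0$ be the set of minimizers. Choose a vector $v$ such that $v'Y$ is nonconstant on $S_0$. After rescaling $v$ and adding a multiple of $C$, we may assume that the extreme values of $v'Y$ on $S_0$ are $\pm1$, attained at $Y^\pm$.

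Some actuator is not $1$-convex, so some function $\chi=\phi(c,\cdot)$, $c\geq0$, is concave but not linear. There is then a positive point in no neighborhood of which $\chi$ is affine. Arbitrarily near this point we can find $x^0$, together with an arbitrarily small $z$, such that $x^0\pm z>0$ and the even concave function
$$\psi(s)=\chi(x^0+sz)+\chi(x^0-sz),\qquad |s|\le1,$$
satisfies $\Delta=\psi(0)-\psi(1)>0$. Take $z$ small enough that $P_\pm=(x^0C'\pm zv')/2$ are nonnegative. For $\Lambda\ge0$, define
$$\Gamma(Y,Z)=\Lambda C'(Y+Z)+\chi(P_+Y+P_-Z)+\chi(P_-Y+P_+Z).$$
This is the smallest output, on input $(Y,Z)$, of a layer with two actuators. With $\kappa=2\Lambda+\psi(0)$, we have
$$\Gamma(Y,Y)=\kappa\,C'Y\ge\kappa\qquad\text{for }Y\in S,\tag{13}$$
$$\Gamma(Y,Z)=2\Lambda+\psi\big(v'(Y-Z)/2\big)\qquad\text{for }Y,Z\in S_0.\tag{14}$$
In particular, $\Gamma(Y^+,Y^-)=\Gamma(Y^-,Y^+)=\kappa-\Delta$.

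*Step 2.* Let $S$ have $L$ layers. Form a system in which a scalar state $s_k$ passes through these layers, one per time step, and a further state block stores the previous output of $S$. Feed the current and previous outputs to the layer of Step 1. Its output, divided by $\kappa-\Delta/2$, is the next scalar state.

Signals that enter at different times meet each actuator at different times. The vector $Y_k\in S$ that multiplies $s_k$ can therefore be chosen freely for each $k$.

Consider a constant control with system matrix $\tilde A$. Let $x$ have scalar component $1$, and let its other blocks have the steady values generated by this input. By Eq. (13), $\tilde Ax\ge x$, so $\rho(\tilde A)\ge1$.

Now let $Y_k$ alternate between $Y^+$ and $Y^-$, and use the controls that attain $\Gamma(Y_k,Y_{k-1})$. For $k\ge1$ we obtain
$$s_{k+L+1}=a_ks_k+b_ks_{k-1},\qquad a_k,b_k\ge0,\qquad a_k+b_k=\frac{\kappa-\Delta}{\kappa-\Delta/2}<1.$$
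This control has period two and drives every state to zero geometrically.

*Step 3.* Let $\mu_1<\mu_2$ be the constants of Prop. A(e), and put $\epsilon=\Delta(\mu_2-\mu_1)/2$. For each $Y\in S$, select a nearest point $\hat Y\in S_0$. For sufficiently large $\Lambda$,
$$\Gamma(Y,Z)\ge\Gamma(\hat Y,\hat Z)-\epsilon\qquad\text{for all }Y,Z\in S.\tag{15}$$
Indeed, near $S_0\times S_0$ this follows from $C'(Y+Z)\geq2$ and the uniform continuity of the $\chi$ terms. Elsewhere $C'(Y+Z)-2$ is bounded away from zero, while the $\chi$ terms are bounded. Fix such a $\Lambda$.

Consider a multigraph with edge set $\mathcal E$, whose largest cut contains a fraction $\mu$ of the edges. Feed a scalar input to one copy of $S$ for each vertex, apply the layer of Step 1 for each edge, and average the results. The smallest gain of this circuit is
$$\gamma=\min_{Y_i\in S}\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}\Gamma(Y_i,Y_j).$$
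If all $Y_i$ lie in $S_0$, then by Eq. (14) the average is a concave function of the numbers $v'Y_i\in[-1,1]$. Its minimum is attained when they all equal $\pm1$, and is $\kappa-\Delta\mu$. By Eq. (15),
$$\kappa-\Delta\mu-\epsilon\le\gamma\le\kappa-\Delta\mu.$$
After dividing the output by a fixed constant, we thus have $\gamma\le1-2\eta_1$ if $\mu\ge\mu_2$, and $\gamma\ge1+2\eta_1$ if $\mu\le\mu_1$. Here $\eta_1>0$ is independent of the graph.

The circuit has linear size and a fixed depth $D$. Apart from the factor $1/|\mathcal E|$, its interconnection coefficients come from a fixed finite set. For any controls, the gain is a polynomial of degree at most $2D$ in these numbers, with nonnegative coefficients. We can therefore replace them, once and for all, by rationals so close in relative terms that the two bounds hold with $\eta_1$ in place of $2\eta_1$.

Connect the output to the input, with one time step per layer. If $\mu\ge\mu_2$, some constant control has spectral radius at most $(1-\eta_1)^{1/D}$. If $\mu\le\mu_1$, every control sequence multiplies the scalar input state by at least $1+\eta_1$ in each $D$ steps, so $\rho^*\ge(1+\eta_1)^{1/D}$. This proves the gap assertion.

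Finally, let $q=e$, and let $x_0$ be the unit vector at the input state. In the first case $J_N(x_0)=O(n)$ uniformly in $N$, where $n$ is the state dimension. In the second case $J_N(x_0)\ge(1+\eta_1)^{\lfloor N/D\rfloor}$. Taking $N=n$ proves the inapproximability of $J_N$. ∎

This completes the proof of Prop. 1. For switching among finitely many matrices, the result takes a simpler form.

**Proposition 10 (Switched Systems).** *A library of polytopes is power convex if and only if all its actuators are $1$-convex or all their transposes are $1$-convex.*

**Proof.** Suppose that the common exponent is finite, and let $c\geq0$. By Prop. 2(b), each $\phi(c,\cdot)$ is differentiable on the open orthant, the case where it vanishes identically being trivial. It is also the minimum of finitely many linear functions, so it is linear. Examples 2.1 and 2.2 now give the result. ∎

## 7. Concluding Remarks

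We have shown that one condition on the actuators governs the sufficiency of the minimum principle and the adequacy of constant controls for stabilization. The same condition separates convex programming from NP-hardness. For finite switching, it confirms that the semilinear class and its transpose cannot be enlarged. For continuous controls, the semilinear class is an endpoint of a continuum, along which the linearity of the optimal cost is replaced by the two-sided bound of Prop. 2(b).

The classification concerns all interconnections of a library. Particular networks, or networks with a bounded number of actuators, may be tractable without power convexity. Also, our bound for computing $J^*$ depends on the constant $\gamma$ in Eq. (6), and we have not determined whether this dependence can be removed.

## Appendix A. Classical Results

**Proposition A.**

*(a) (Collatz–Wielandt) Let $A\ge0$ be square. If $Ax\le\lambda x$ for some $x>0$, then $\rho(A)\le\lambda$. If $Ax\ge\lambda x$ for some nonzero $x\ge0$, then $\rho(A)\ge\lambda$.*

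*(b) (Strassen [Str65]; see [ShS07, Section 4.A]) If $G,H$ take finitely many real values and $E\{\min(H,t)\}\le E\{\min(G,t)\}$ for all $t$, then they have a coupling with $E\{H\mid G\}\le G$.*

*(c) (Kakutani; Tychonoff) A set-valued self-map of a nonempty compact convex subset of $\mathbb R^n$, with nonempty convex values and a closed graph, has a fixed point. So does a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space.*

*(d) ([GLS88, Section 4.3]) Let a compact convex set $Z\subset\mathbb R^n$ contain a given ball of radius $2^{-L}$ and lie within distance $2^L$ of the origin. Suppose that $Z$ has a weak membership oracle, which may err only within a prescribed distance of the boundary. Let $f$ be convex and $2^L$-Lipschitz, with an oracle for its approximate values. Then $\min_Zf$ can be found within $\epsilon$ in oracle time polynomial in $n$, $L$, the encoding length of the ball, and $\log(1/\epsilon)$.*

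*(e) (See [Hås01]) There are constants $0<\mu_1<\mu_2<1$ such that it is NP-hard to distinguish multigraphs whose largest cut contains at most a fraction $\mu_1$ of the edges from those in which it contains at least a fraction $\mu_2$.*

## Appendix B. Proof of Prop. 6

We argue by contradiction. Separation will produce a concave function that none of the scaled pairs decreases in expectation, and a fixed point argument will replace it by a power function.

Suppose that no $\omega$ exists, and restrict attention to $|\ell|\le n$. The bracket in Prop. 6 is piecewise linear in $t$, with finitely many breakpoints that are powers of $\beta$, and is constant on either side of their range. Only these values of $t$ need to be checked. By the minimax theorem, there is a convex combination $\Psi$ of the corresponding functions $\min(\cdot,t)$ such that
$$E\{\Psi(\beta^\ell H_a)\}>E\{\Psi(\beta^\ell G_a)\}\qquad\text{for all }a\text{ and }|\ell|\le n.$$
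Let $s_k$ be the slope of $\Psi$ on $[\beta^k,\beta^{k+1}]$, so that $s_k\ge s_{k+1}\ge0$. Summation by parts gives
$$\sum_k\alpha_{ak}s_{k+\ell}>0,\qquad\text{where}\quad\alpha_{ak}=\beta^k\big[P(H_a>\beta^k)-P(G_a>\beta^k)\big].\tag{16}$$
Only finitely many $\alpha_{ak}$ are nonzero.

By the hypothesis at $\theta=-\infty$, some $a$ satisfies $\beta^{k_0}=\min H_a<\min G_a$. For this $a$, we have $\alpha_{ak}=0$ for $k<k_0$, and $\alpha_{ak_0}<0$. Eq. (16) and the monotonicity of the slopes imply that
$$s_k<Q\,s_{k+1}\quad\text{for }|k-k_0|\le n,\qquad\text{where}\quad Q=1+\sum_{k>k_0}\frac{|\alpha_{ak}|}{|\alpha_{ak_0}|}.$$
Thus $s_0>0$ for large $n$, and we may normalize the slopes so that $s_0=1$.

Letting $n\to\infty$ along a diagonal subsequence, we obtain an element of the set $\Sigma$ of two-sided sequences that satisfy
$$s_0=1,\qquad 0\le s_{k+1}\le s_k\le Qs_{k+1}\ \text{ for all }k,\qquad \sum_k\alpha_{ak}s_{k+\ell}\ge0\ \text{ for all }a,\ell.$$
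This set is convex, and it is compact in the product topology. The normalized shift $(s_k)\mapsto(s_{k+1}/s_1)$ maps it continuously into itself, so by Prop. A(c) it has a fixed point.

The fixed point satisfies $s_k=s_1^k$, with $1/Q\le s_1\le1$. Write $s_1=\beta^{\theta-1}$, where $\theta\le1$ is finite. Since $\Phi_\theta(\beta^{k+1})-\Phi_\theta(\beta^k)=\beta^{k\theta}\Phi_\theta(\beta)$, we obtain for every $a$
$$E\{\Phi_\theta(H_a)\}-E\{\Phi_\theta(G_a)\}=\Phi_\theta(\beta)\sum_k\alpha_{ak}s_k\ge0.$$
Thus $M_\theta(H_a)\ge M_\theta(G_a)$ for all $a$, contrary to the hypothesis. ∎
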